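# NORMAL CONES AND LAGRANGE MULTIPLIERS FOR IDEAL POINTS IN MULTIOBJECTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

An ideal point of a multiobjective program becomes a lower bound of the attainable values when the order cone is enlarged to a closed pointed cone $K$. We ask whether it is also ideal for a Lagrangian $f+Lg$ with $L$ linear and continuous. The programs are convex, satisfy a condition of Slater type and have their constraints in a Hilbert space. In a separable Banach space the answer is affirmative for all the programs attached to $K$ if and only if $K$ is normal. In a separable Hilbert space every normal $K$ has a single closed pointed enlargement which serves for all these programs, with a bound on $L$ independent of the dimensions. This yields a Hahn–Banach–Kantorovich theorem without lattice hypotheses, whose conclusion holds in the enlarged order. We find the exact threshold for the diagonal enlargements of the Lorentz cone, and show that a common enlargement need not exist in $\ell_p$, $1<p<2$.

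**Key Words**

Multiobjective Programming; Ideal Point; Normal Cone; Lagrange Multiplier; Hahn–Banach Theorem; Sensitivity.

## INTRODUCTION.

This paper deals with the convex programs

$$\left.\begin{array}{c}\text{Min } f(x)\\ x\in D,\quad g(x)\le b\end{array}\right\},$$

where $f$ and $g$ take values in ordered Banach spaces $Y$ and $Z$. Balbás, Jiménez Guerra and Núñez [4] introduced the ideal points in order to turn minimal solutions into true minima by means of an isomorphism. Their motive was to obtain a dual program whose solution measures the sensitivity of the whole vector of objectives (see also [2] and [3]). This requires a linear multiplier for which the optimum is still a minimum of the Lagrangian.

Such multipliers exist in order complete vector lattices [18]. However, the cone $K$ for which a point is ideal is dictated by the program, and it need not be a lattice cone. Moreover, the Hahn–Banach extension property of an order is equivalent to its least upper bound property ([5], [16]; see [12] for convex processes). The known ways around this difficulty give up something. Multipliers obtained by scalarization preserve only minimality [13]. The subgradient theorems of [17] and [6] apply when the perturbed programs also have minima. The multipliers of [9] describe the sensitivity, but they are set-valued.

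We keep linear multipliers and use once more the freedom on which ideal points are based, that of enlarging the cone while it remains closed and pointed. The first section shows, in Theorem 4, that for $Y$ separable and $Z$ Hilbert this succeeds for all regular programs exactly when $K$ is normal.

The second section contains the main result, Theorem 8. If $Y$ is a separable Hilbert space and $K$ is normal, the enlarged cone can be fixed before the program and the Hilbert space $Z$ are given, and the multipliers satisfy a dimension-free bound. Theorem 10 finds which diagonal enlargements of the Lorentz cone serve. It also shows that no normal enlargement of that cone serves, so Theorem 8 cannot be obtained by making $Y$ a Banach lattice. For cones with a bounded base in the dual of a separable space, Theorem 12 characterizes the infinite-dimensional Banach spaces $Z$ that can be used. Theorem 14 shows that Theorem 8 fails for $Y=\ell_p$, $1<p<2$. The third section derives the dual program and the sensitivity formula.

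## PRELIMINARIES AND NOTATIONS.

All spaces are real, operators are linear and continuous, and cones are convex and contain $0$. We write $Y'$ for the dual of a Banach space $Y$, and $K'$ for the dual cone of $K\subset Y$. The Euclidean norm is $|\cdot|$, and $(\varepsilon_n)$ are the unit vectors of $\mathbb R^N$ or $\ell_2$. The classical facts about Banach spaces that we use are in [7].

A closed cone $K$ is *normal* if there is $c$ such that $\|y\|\le c\|u\|$ whenever $y,\,u-y\in K$. By Krein's theorem [14, V.3] this is equivalent to $K'-K'=Y'$. In that case there is $\kappa\ge1$ such that every $\lambda\in Y'$ has a decomposition

$$\lambda=\lambda^+-\lambda^-,\qquad \lambda^\pm\in K',\qquad \|\lambda^+\|+\|\lambda^-\|\le\kappa\|\lambda\|,$$

and we say that $K$ is normal *with constant* $\kappa$. The cone has a *bounded base* if $\|y\|\le\beta\varphi(y)$ on $K$ for some $\beta\ge1$ and some $\varphi\in Y'$ of norm one.

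Let $Y_+\subset Y$ be a closed pointed cone and $Z_+$ a cone of the Banach space $Z$. The choice $Z_+=\{0\}$ gives equality constraints. Let $D$ be a convex set and $f:D\to Y$, $g:D\to Z$ convex mappings. Put $D_b=\{x\in D: b-g(x)\in Z_+\}$ and consider

$$\left.\begin{array}{c}\text{Min } f(x)\\ x\in D_b\end{array}\right\}\quad(1_b).$$

The next notions are stated for $b=0$; for other $b$ one replaces $g$ by $g-b$.

We call $y_0\in Y$ an *ideal point for $K$* if $K$ is a closed pointed cone, $Y_+\subset K$ and $f(D_0)\subset y_0+K$. If also $y_0=f(x_0)$ with $x_0\in D_0$, then $x_0$ is a *strongly proper optimum*. These notions do not require convexity. For separable $Y$ they agree with those of [4], by Lemma 7 there: $K$ is the inverse image of the positive cone under the isomorphism.

The program is *regular at $y_0$ with modulus* $m>0$ if there is $r>0$ such that, whenever $\|b\|\le r$, some $x\in D_b$ satisfies $\|f(x)-y_0\|\le mr$. Slater's condition, that $-g(x_1)$ is interior to $Z_+$ for some $x_1\in D$, implies regularity at every point.

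Throughout, $K\neq\{0\}$ is a closed pointed cone of $Y$.

## 1. LAGRANGE MULTIPLIERS AT THE IDEAL POINTS.

**Definition 1.** A *$K$-process on $Z$ with modulus $m>0$* is a cone $Q\subset Y\times Z$ such that:

1.1. $(y,0)\in Q$ if and only if $y\in K$.

1.2. For every $z\in Z$ there is $y$ with $(y,z)\in Q$ and $\|y\|\le m\|z\|$.

Let $W\supset K$ be a closed pointed cone. An operator $L:Z\to Y$ is a *$W$-multiplier* of $Q$ if $y+Lz\in W$ for all $(y,z)\in Q$. We call $W$ a *Lagrange cone* for $(K,Z)$ if every $K$-process on $Z$ has a $W$-multiplier.

**Proposition 2.** Let $y_0$ be an ideal point for $K$ at which $(1_0)$ is regular with modulus $m$. Then

$$Q=\{(t(f(x)-y_0)+k,\ t(g(x)+z)) : t\ge0,\ x\in D,\ k\in K,\ z\in Z_+\}$$

is a $K$-process with modulus $m$, and every $K$-process arises in this way. An operator $L$ is a $W$-multiplier of $Q$ if and only if

$$L(Z_+)\subset W\quad\text{and}\quad f(x)+Lg(x)\in y_0+W\ \text{ for all }x\in D.\tag{2.1}$$

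In that case $y_0$ is an ideal point of $f+Lg$ on $D$. If moreover $y_0=f(x_0)$ with $x_0\in D_0$, then $Lg(x_0)=0$.

**Proof.** The convexity of $f$ and $g$ makes $Q$ stable under sums. If $t>0$ and $g(x)+z=0$, then $x\in D_0$, which gives 1.1. Regularity gives 1.2 for vectors of norm $r$, hence for all vectors. Conversely, a given process $Q$ is recovered by taking $D=Q$, $f(y,z)=y$, $g(y,z)=z$, $Y_+=K$, $Z_+=\{0\}$ and $y_0=0$.

Clearly (2.1) makes $L$ a $W$-multiplier. If $L$ is one, then $f(x)-y_0+Lg(x)+sLz\in W$ for $s\ge0$ and $z\in Z_+$. Taking $s=0$ and $s\to\infty$ we get (2.1). Finally, the two parts of (2.1) give $Lg(x_0)\in W\cap(-W)$. ∎

**Lemma 3.** Let $P:Z\to Y$ be sublinear for the order of $K$, with $\|P(z)\|\le m\|z\|$. Let $J$ be a linear mapping from a linear subspace $Z_0\subset Z$ into $Y$ such that $P(a)-Ja\in K$ on $Z_0$. Then

$$Q=\{(Ja+P(z-a)+k,\ z): a\in Z_0,\ z\in Z,\ k\in K\}$$

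is a $K$-process with modulus $m$. If $L$ is a $W$-multiplier of $Q$, then $\tilde J=-L$ extends $J$ and $P(z)-\tilde Jz\in W$ for all $z$.

**Proof.** Sublinearity makes $Q$ a cone. The relation $Ja+P(-a)\in K$ gives 1.1, and the choice $a=0$ gives 1.2. The last assertion holds because $Q$ contains $\pm(Ja,a)$ and $(P(z),z)$. ∎

**Theorem 4.** If $Y$ is a separable Banach space, the following assertions are equivalent:

4.1. $K$ is normal.

4.2. Every $K$-process on a Hilbert space has a $W$-multiplier for some closed pointed cone $W\supset K$.

4.3. The same holds for the $K$-processes on $\ell_2$.

**Proof.** Assume 4.1, with constant $\kappa$. Let $Q$ be a process with modulus $m$ on a Hilbert space $Z$, and let $Q'\subset Y'\times Z'$ be its dual cone. By 1.2, $\|\mu\|\le m\|\lambda\|$ for $(\lambda,\mu)\in Q'$. For $\lambda\in K'$ the function

$$z\mapsto\inf\{\lambda(y):(y,z)\in Q\}$$

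is sublinear, and by 1.1 and 1.2 its absolute value is at most $m\|\lambda\|\|z\|$. A linear minorant $-\mu$ of it gives $(\lambda,\mu)\in Q'$. Hence the subspace $I=Q'-Q'$ projects onto $Y'$.

Put $I_0=\{\mu:(0,\mu)\in I\}$ and $Z_0=\bigcap_{\mu\in I_0}\ker\mu$. For $z\in Z_0$, the rule $\lambda\mapsto\mu(z)$, where $(\lambda,\mu)\in I$, defines a linear form on $Y'$ of norm at most $\kappa m\|z\|$. The set $G=\{(\lambda,\mu)\in Q':\|\lambda\|\le\kappa\}$ is weak\* compact, and the projection of $G-G$ contains the unit ball of $Y'$. So the restriction of the form to that ball has a compact graph and is weak\* continuous. By the Banach–Dieudonné theorem the form is given by a vector $L_0z\in Y$. Extend $L_0$ to $Z$ by composing with the orthogonal projection onto $Z_0$.

If $(\lambda,\mu)\in I$, then $\lambda L_0-\mu$ vanishes on $Z_0$, so it lies in the norm closure of $I_0$. Thus for every $\lambda\in Y'$ there are arbitrarily small $\nu\in Z'$ with $(\lambda,\lambda L_0+\nu)\in I$.

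By Markushevich's theorem there is a countable biorthogonal system $(y_n,\lambda_n)$ such that the linear span $F$ of the $\lambda_n$ separates the points of $Y$. Choose $\nu_n$ for $\lambda_n$ as above, with $\|\nu_n\|\|y_n\|\le2^{-n}$, and put $L_1z=L_0z+\sum\nu_n(z)y_n$. Then

$$(\lambda_n,\lambda_nL_1)=\psi_n^+-\psi_n^-\quad\text{with }\psi_n^\pm\in Q'.$$

Take $c_n>0$ such that the series $(\varphi,\mu)=\sum c_n(\psi_n^++\psi_n^-)$ converges absolutely. For every $\lambda\in F$,

$$(\varphi,\mu)+t(\lambda,\lambda L_1)\in Q'\quad\text{when $|t|$ is small.}\tag{4.4}$$

For $k\in K$ we have $\varphi(k)\ge c_n|\lambda_n(k)|$ for all $n$, so $\varphi\ne0$. Choose $e$ with $\varphi(e)=1$ and define

$$Lz=L_1z+(\mu-\varphi L_1)(z)\,e .$$

Then $\varphi L=\mu$, and $\lambda L=\lambda L_1$ for $\lambda$ in $F_0=\{\lambda\in F:\lambda(e)=0\}$.

Let $W$ be the closure of $\{y+Lz:(y,z)\in Q\}$. By (4.4), $\varphi+t\lambda\in W'$ for $\lambda\in F_0$ and $|t|$ small. A vector of $W\cap(-W)$ is therefore annihilated by $F_0$, which makes it a multiple of $e$, and also by $\varphi$, which makes it zero. This proves 4.2.

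Obviously 4.2 implies 4.3. If $K$ is not normal, there are $y_n,u_n$ with $y_n,\,u_n-y_n\in K$, $\|y_n\|\ge n$ and $\|u_n\|\le2^{-n}$. Put $u=\sum u_n$, $P(z)=|z|u$ on $\ell_2$, and $Ja=\sum a_ny_n$ for finitely supported $a$. Lemma 3 applies, and $J$ is unbounded, so 4.3 fails. ∎

**Remark 5.** The proof of 4.2 uses only that $Z$ is reflexive and that operators from its closed subspaces into $Y$ extend to $Z$. The cone obtained depends on the process, and hence on the right-hand side $b$. The next section removes this dependence.

## 2. ONE ORDER FOR ALL THE PROGRAMS.

We first reduce the problem to an inequality in finite dimension, by the usual minimax argument.

**Lemma 6.** Let $Y$ be the dual of a Banach space $Y_*$. Let $\varphi\in K'$ have norm one and let $\varphi(e)=1$. Let $(\lambda_n)\subset Y_*$ be a finite or infinite sequence with $\bigcap\ker\lambda_n=\mathbb Re$. Given $\delta_n>0$, put

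$$W=\Big\{y\in Y:\Big(\sum\delta_n^2\lambda_n(y)^2\Big)^{1/2}\le\varphi(y)\Big\}.\tag{6.1}$$

Call $(w,A,B)$ *admissible* if $w\in K$, the mappings $A:\mathbb R^N\to Y$ and $B:\mathbb R^N\to Z$ are linear, and

$$|\lambda(A\xi)|\le|\xi|\,\lambda(w)+\|\lambda\|\,\|B\xi\|\qquad(\lambda\in K',\ \xi\in\mathbb R^N).\tag{6.2}$$

Here $N$ does not exceed the length of $(\lambda_n)$. Suppose there is $C$ such that for each admissible triple some operator $S:Z\to Y$ satisfies

$$\|S\|\le C,\qquad\sum_{n\le N}\delta_n\lambda_n\big((A+SB)\varepsilon_n\big)\ge-\varphi(w).\tag{6.3}$$

Then $W$ is a Lagrange cone for $(K,Z)$. Each process with modulus $m$ has a $W$-multiplier of the form

$$Lz=m\big(Sz-\varphi(Sz)e+\mu(z)e\big),\qquad\|S\|\le C,\quad\|\mu\|\le1.\tag{6.4}$$

**Proof.** The cone $W$ is closed and pointed. Replacing a process $Q$ by $\{(y,mz):(y,z)\in Q\}$, we may suppose $m=1$.

The set $\mathcal B$ of pairs $(S,\mu)$ as in (6.4) is convex, and compact for pointwise weak\* convergence. For $q=(y,z)\in Q$ and a finitely supported $a$ with $|a|\le1$, the function

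$$h_{q,a}(S,\mu)=\varphi(y)+\mu(z)+\sum_n\delta_na_n\lambda_n(y+Sz)$$

is affine and continuous on $\mathcal B$. At a point where all these functions are nonnegative, (6.4) gives $y+Lz\in W$ on $Q$, and in particular $K\subset W$.

Suppose there is no such point. By compactness, finitely many $h_{q_i,a^i}$ are never simultaneously nonnegative. Separating their joint range from the positive orthant, we find a combination of them with nonnegative coefficients which is negative on all of $\mathcal B$. The coefficients can be absorbed in the $q_i$, so $\sum_ih_{q_i,a^i}<0$ on $\mathcal B$.

Let $(\bar y,\bar z)=\sum q_i$. Choose $(u,-\bar z)\in Q$ with $\|u\|\le\|\bar z\|$, so that $w=\bar y+u\in K$. Take $N$ with all $a^i\in\mathbb R^N$ and define

$$(A\xi,B\xi)=\sum_i\langle\xi,a^i\rangle q_i .$$

Then

$$(|\xi|w\pm A\xi,\ \pm B\xi)=|\xi|(u,-\bar z)+\sum_i\big(|\xi|\pm\langle\xi,a^i\rangle\big)q_i\in Q.$$

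Adding $(u^\pm,\mp B\xi)\in Q$ with $\|u^\pm\|\le\|B\xi\|$, we get $|\xi|w\pm A\xi+u^\pm\in K$. Thus $(w,A,B)$ is admissible. Take $S$ from (6.3), and $\mu$ with $\|\mu\|\le1$ and $\mu(\bar z)=\|\bar z\|$. Then

$$\sum_ih_{q_i,a^i}(S,\mu)\ge\varphi(\bar y)+\|\bar z\|-\varphi(w)=\|\bar z\|-\varphi(u)\ge0,$$

a contradiction. ∎

The next lemma yields the dimension-free bound. Its choice of vectors is the one behind the fidelity formula of Fuchs and Caves [8]; a related simultaneous diagonalization appears in [11].

**Lemma 7.** Let $Z$ be a Hilbert space, $B:\mathbb R^N\to Z$ linear, $M$ an $N\times N$ matrix, and $\Gamma,\Delta$ diagonal matrices with positive diagonal entries. Suppose that $\gamma,C\ge0$ and

$$|\langle M\xi,\eta\rangle|\le\gamma\,|\xi|\,|\Gamma\eta|+C\,\|B\xi\|\,|\eta|\qquad(\xi,\eta\in\mathbb R^N).$$

Then there is an operator $U:Z\to\mathbb R^N$ with $\|U\|\le1$ and

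$$\operatorname{tr}\big((M+CUB)\Delta\big)\ge-\gamma\operatorname{tr}(\Gamma\Delta).$$

**Proof.** The polar decomposition of $B\Delta$ gives a contraction $U$, isometric on the range of $B$, such that $R=UB\Delta$ is symmetric and positive semidefinite. Put $\Sigma=\Gamma^{-1}\Delta$. Let $(v_j)$ be an orthonormal basis of eigenvectors of $\Sigma^{-1/2}R\Sigma^{-1/2}$, with eigenvalues $\tau_j\ge0$. Define $\eta_j=\Sigma^{1/2}v_j$ and $\xi_j=\Gamma\eta_j$.

Since $\sum_j\xi_j\eta_j^{\,t}=\Gamma\Sigma=\Delta$, we have $\operatorname{tr}(X\Delta)=\sum_j\langle X\xi_j,\eta_j\rangle$ for every matrix $X$. Moreover,

$$UB\xi_j=R\Sigma^{-1/2}v_j=\tau_j\eta_j,$$

so $\langle UB\xi_j,\eta_j\rangle=\|B\xi_j\|\,|\eta_j|$. Hence

$$\langle(M+CUB)\xi_j,\eta_j\rangle\ge-\gamma|\xi_j|\,|\Gamma\eta_j|=-\gamma\langle\Gamma\xi_j,\eta_j\rangle .$$

Summing over $j$ finishes the proof. ∎

**Theorem 8.** Let $Y$ be a separable Hilbert space. If $K$ is normal with constant $\kappa$, there is a closed pointed cone $W\supset K$, depending only on $K$, such that every $K$-process with modulus $m$ on any Hilbert space has a $W$-multiplier with

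$$\|L\|\le4\kappa m .$$

If $K$ is not normal, there is no Lagrange cone for $(K,\ell_2)$.

**Proof.** The last assertion follows from Theorem 4. For the first, let $F_1\subset F_2\subset\cdots$ be finite-dimensional subspaces of $Y'$ with dense union $F$. In each $F_k$ choose finitely many functionals of norm at most $2$ whose convex hull contains the unit ball of $F_k$. Decompose each of them as $\lambda^+-\lambda^-$ with constant $\kappa$.

Let $\varphi$ be an absolutely convergent combination, with positive coefficients, of all the resulting $\lambda^++\lambda^-$. It is positive on $K\setminus\{0\}$, and we normalize it so that $\|\varphi\|=1$. Taking convex combinations, we find for each $k$ a number $r\geq1$ such that every $\lambda\in F_k$ has a decomposition $\lambda=\lambda^+-\lambda^-$ in $K'$ with

$$\|\lambda^+\|+\|\lambda^-\|\le2\kappa\|\lambda\|,\qquad\lambda^++\lambda^-\le r\|\lambda\|\varphi\ \text{ on }K.\tag{8.1}$$

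Let $e$ be the unit vector representing $\varphi$. The subspace $\{\lambda\in F:\lambda(e)=0\}$ is dense in the annihilator of $e$, so it contains an orthonormal basis $(\lambda_n)$ of that annihilator. Let $e_n\in Y$ represent $\lambda_n$. Choose $r_n\ge1$ such that (8.1) holds with $r=r_n$ on the span of $\lambda_1,\dots,\lambda_n$. Put

$$t_n=4^nr_n,\qquad\delta_n=2^{-n}/t_n,$$

and define $W$ by (6.1). For a given $N$, let $\Gamma$ and $\Delta$ have diagonals $(t_n)_{n\le N}$ and $(\delta_n)_{n\le N}$.

We claim that for $\eta\in\mathbb R^N$ the functional $\lambda_\eta=\sum\eta_n\lambda_n$ has a decomposition in $K'$ with

$$\|\lambda^+\|+\|\lambda^-\|\le3\kappa|\eta|,\qquad\lambda^++\lambda^-\le|\Gamma\eta|\,\varphi\ \text{ on }K.\tag{8.2}$$

Suppose $|\eta|=1$. Since $\sum4^{-n}<1$, there is a last index $j$ with $|\eta_j|\ge2^{-j}$. Apply (8.1) to $\sum_{n\le j}\eta_n\lambda_n$, and separately to each later term. The norms add up to at most $2\kappa(1+\sum_{n>j}2^{-n})\le3\kappa$. The coefficients of $\varphi$ add up to at most

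$$r_j+\sum_{n>j}r_n|\eta_n|\le\sum_n2^nr_n|\eta_n|=\sum_n2^{-n}t_n|\eta_n|\le|\Gamma\eta| .$$

This proves the claim.

Now let $(w,A,B)$ be admissible and put $M\xi=(\lambda_n(A\xi))_{n\le N}$. By (6.2) and (8.2),

$$|\langle M\xi,\eta\rangle|=|\lambda_\eta(A\xi)|\le\varphi(w)\,|\xi|\,|\Gamma\eta|+3\kappa\|B\xi\|\,|\eta| .$$

Let $U$ be given by Lemma 7. As $\operatorname{tr}(\Gamma\Delta)\le1$, the operator $Sz=3\kappa\sum_{n\le N}(Uz)_ne_n$ satisfies (6.3) with $C=3\kappa$. So Lemma 6 applies. In (6.4) the vector $Sz-\varphi(Sz)e$ is the orthogonal projection of $Sz$ on $e^\perp$, whence $\|L\|\le m\sqrt{1+9\kappa^2}\le4\kappa m$. ∎

**Corollary 9.** Let $Y$ be a separable Hilbert space, $K$ normal with constant $\kappa$, and $W$ as in Theorem 8. Let $Z$ be a Hilbert space and $P:Z\to Y$ sublinear for $K$, with $\|P(z)\|\le m\|z\|$. Every linear mapping on a subspace of $Z$ which is dominated there by $P$ in the order of $K$ extends to an operator on $Z$, of norm at most $4\kappa m$, dominated by $P$ in the order of $W$.

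**Proof.** Apply Theorem 8 to the process of Lemma 3. ∎

For the Lorentz cone the necessary enlargement can be measured exactly.

**Theorem 10.** In the Hilbert sum $Y=\mathbb R\oplus\ell_2$ let $K=\{(t,x):|x|\le t\}$. For $\delta_n>0$ let

$$W_\delta=\Big\{(t,x):\Big(\sum\delta_n^2x_n^2\Big)^{1/2}\le t\Big\}.$$

10.1. If $\sum\delta_n\le1$, every $K$-process with modulus $m$ on a Hilbert space has a $W_\delta$-multiplier with $\|L\|\le\sqrt3\,m$.

10.2. If $\sum\delta_n>1$, then $W_\delta$ is not a Lagrange cone for $(K,\ell_2)$.

10.3. No Lagrange cone for $(K,\ell_2)$ is normal.

**Proof.** Let $\varphi(t,x)=t$, $\lambda_n(t,x)=x_n$ and $e=(1,0)$. The functionals $\lambda^\pm=(|\eta|\varphi\pm\lambda_\eta)/2$ satisfy (8.2) with $\Gamma$ the identity and $\sqrt2$ in place of $3\kappa$. The last paragraph of the proof of Theorem 8 then gives 10.1.

Let $W$ be a Lagrange cone for $(K,\ell_2)$. It also serves for finite-dimensional $Z$, since a process $Q$ on $Z$ gives the process $Q\times\ell_2$ on $Z\oplus\ell_2$. Fix $N$ and $0<\rho<1$. Choose a finite subset $V$ of the unit sphere of $\mathbb R^N$ with $\max_{v\in V}\langle\xi,v\rangle\ge\rho|\xi|$ for all $\xi$. We apply Lemma 3 with

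$$Z=\mathbb R^V,\qquad P(z)=(\max_vz_v)\,e,\qquad J\big((\langle\xi,v\rangle)_v\big)=(0,\rho\xi).$$

Let $y_v$ be the image under $\tilde J$ of the indicator of $v$. Use $P(z)-\tilde Jz\in W$ with $z$ the negative of that indicator, and with $z$ constant. This gives $y_v\in W$ and $\sum_vy_v=e$. Since $\tilde J$ extends $J$,

$$\sum_vv_n\lambda_n(y_v)=\rho\qquad(n\le N).\tag{10.4}$$

If $W=W_\delta$, then (10.4) and the Cauchy–Schwarz inequality yield $\rho\sum_{n\le N}\delta_n\le\sum_v\varphi(y_v)=1$. This proves 10.2.

If $W$ were normal, the sums of the $y_v$ over subsets of $V$ would be bounded by a constant $c$ independent of $N$. Then $\sum_v|\lambda(y_v)|\le2c\|\lambda\|$ for all $\lambda\in Y'$. Averaging over $\lambda=\sum_{n\le N}\pm\lambda_n$ and using Khintchine's inequality and (10.4), we get

$$\rho N\le\sum_v\Big(\sum_{n\le N}\lambda_n(y_v)^2\Big)^{1/2}\le2c\sqrt{3N}.$$

This is false for large $N$, which proves 10.3. ∎

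**Remark 11.** With finitely many objectives a Lagrange cone is easy to find, since any simplicial cone containing $K$ will do. What Theorem 8 adds in that case is the bound on $L$. Also in finite dimension, $\sum\delta_n\le1$ is the known nuclear norm condition for the inclusion of $K$ in $W_\delta$ to factor positively through an orthant (see [1, Section 2.3]). Assertion 10.1 says that continuous multipliers in infinite dimension require nothing more.

Cones with a bounded base can be treated outside Hilbert spaces.

**Theorem 12.** Let $Y\ne\{0\}$ be the dual of a separable Banach space $Y_*$, and let $Z$ be an infinite-dimensional Banach space. The following assertions are equivalent:

12.1. Every operator from a closed subspace of $Z$ into $Y$ extends to $Z$.

12.2. For every $K\subset Y$ with a bounded base there is a Lagrange cone for $(K,Z)$.

12.3. For some $K\subset Y$ with nonempty interior, every $K$-process on $Z$ has a $W$-multiplier for some $W$.

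**Proof.** The cone $\{y:\|y\|\le2\varphi(y)\}$, with $\|\varphi\|=1$, shows that 12.2 implies 12.3. Assume 12.3, and let $J$ be an operator on a subspace of $Z$. There is $u$ such that $K$ contains the closed ball of center $u$ and radius $\|J\|$. Lemma 3 with $P(z)=\|z\|u$ extends $J$, so 12.1 holds.

Assume 12.1. We first show that there is $\theta$ such that every contraction from a finite-dimensional subspace $E\subset Z$ into $Y$ has an extension to $Z$ of norm at most $\theta$. It suffices to find such a bound for the $E$ contained in some closed subspace $Z_1$ of finite codimension $d$. Indeed, for a general $E$ one extends the restriction to $E\cap Z_1$. The remainder has rank at most $d$, and so it extends with its norm multiplied by at most $d$.

If no such $Z_1$ existed, Mazur's construction would give finite-dimensional subspaces $E_k$ and contractions $J_k:E_k\to Y$ such that all extensions of $J_k$ have norm at least $4^k$, and

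$$\|x_1+\dots+x_k\|\le2\|x_1+\dots+x_l\|\qquad(k\le l,\ x_j\in E_j).$$

The mapping $\sum x_k\mapsto\sum2^{-k}J_kx_k$ would be bounded, while any extension of it would have norm at least $2^k$ for all $k$. This contradicts 12.1, so $\theta$ exists.

Now let $\|y\|\le\beta\varphi(y)$ on $K$, with $\|\varphi\|=1$, and let $\varphi(e)=1$. Take $(\lambda_n)$ dense in the unit ball of $\{\lambda\in Y_*:\lambda(e)=0\}$. Put $C=10\beta\theta$, and choose $\delta_n>0$ with $\sum\delta_n\le1/(2C)$.

Let $(w,A,B)$ be admissible and $\gamma=\varphi(w)$. Applying (6.2) to $\beta\varphi\pm\lambda$ with $\|\lambda\|\le1$, we obtain

$$\|A\xi\|\le2\beta\big(\gamma|\xi|+\|B\xi\|\big).$$

Choose a closed subspace $Z_1$ of finite codimension with $\|z\|\le2\|z+z_1\|$ for $z\in B(\mathbb R^N)$ and $z_1\in Z_1$. Then also $\|z_1\|\le3\|z+z_1\|$. By Dvoretzky's theorem there is a linear $H:\mathbb R^N\to Z_1$ with $|\xi|\le\|H\xi\|\le2|\xi|$. It follows that

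$$\|A\xi\|\le10\beta\,\|B\xi+\gamma H\xi\| .$$

Hence $B\xi+\gamma H\xi\mapsto-A\xi$ is well defined, and it extends to $S:Z\to Y$ with $\|S\|\le C$. Since $A+SB=-\gamma SH$, we have $\|(A+SB)\varepsilon_n\|\le2C\gamma$. This gives (6.3), and Lemma 6 yields 12.2. ∎

**Remark 13.** Condition 12.1 holds whenever $Z$ is a Hilbert space. By Maurey's theorem [10] it also holds when $Z$ has type 2 and $Y$ has cotype 2, for instance for $Z=L_r[0,1]$ and $Y=L_p[0,1]$ with $1<p\le2\le r<\infty$. It fails for $Y=\ell_2$ and $Z=C[0,1]$, which contains an uncomplemented copy of $\ell_2$. So the constraint space in Theorems 4 and 8 cannot be an arbitrary Banach space.

Nor can the objective space in Theorem 8 be an arbitrary separable reflexive space.

**Theorem 14.** For $1<p<2$ there is a closed normal cone $K\subset\ell_p$ such that $(K,\ell_2)$ has no Lagrange cone.

**Proof.** Let $s$ run over the tree of finite sequences of positive integers, and label the unit vectors of $\ell_p$ as $u$, $e_s$, $w_s$. For a branch $\sigma=(s_1,s_2,\dots)$ starting at the root and a finitely supported $a$, put

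$$h_\sigma(a)=\sum_k\big(a_ke_{s_k}+|a_k|w_{s_{k+1}}\big).$$

Let $K$ be the closed cone generated by $u$, all the $w_s$, and all the vectors $h_\sigma(a)+|a|u$.

To prove that $K$ is normal we use the heavy path device of [15]. Let $\lambda\in\ell_q$ have norm one, where $1/p+1/q=1$. Let $M(s)$ be the sum of $|\lambda(e_t)|^q$ over $s$ and its descendants $t$. Let $s^*$ be an immediate successor of $s$ at which $M$ is largest. At every other immediate successor, $M$ is at most $M(s)/2$. Hence along any branch

$$\sum_{k:\ s_{k+1}\ne s_k^*}|\lambda(e_{s_k})|\le c:=\sum_{i\ge0}2^{-i/q}.\tag{14.1}$$

Define $\psi\in\ell_q$ by

$$\psi(e_s)=0,\qquad\psi(u)=|\lambda(u)|+c,\qquad\psi(w_{s^*})=|\lambda(w_{s^*})|+|\lambda(e_s)|,$$

and $\psi(w_t)=|\lambda(w_t)|$ at the remaining nodes. By (14.1), both $\psi\pm\lambda$ are nonnegative on the generators of $K$. So $\lambda\in K'-K'$, and $K$ is normal.

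For each branch, the set

$$Q_\sigma=\{(h_\sigma(a)+|z-a|u+y,\ z): a\text{ finitely supported},\ z\in\ell_2,\ y\in K\}$$

is a cone, because $u$ and the $w_s$ belong to $K$. It satisfies 1.1 by the definition of $K$, and 1.2 by taking $a=0$.

Suppose that $W$ is a Lagrange cone. As $W$ is closed and pointed and $\ell_p$ is reflexive, $W'-W'$ is norm dense in $\ell_q$. We construct a branch inductively. Given $s_k$, choose $\lambda_k^\pm\in W'$ such that $\lambda_k^+-\lambda_k^-$ is within $2^{-k}$ of the coordinate functional $e'_{s_k}$. Among the infinitely many immediate successors of $s_k$, choose $s_{k+1}$ with $(\lambda_k^++\lambda_k^-)(w_{s_{k+1}})\le2^{-k}$.

Let $L$ be a $W$-multiplier of $Q_\sigma$. Taking $a=z=\pm\varepsilon_k$ gives $w_{s_{k+1}}\pm(e_{s_k}+L\varepsilon_k)\in W$. Therefore $|(\lambda_k^+-\lambda_k^-)(e_{s_k}+L\varepsilon_k)|\le2^{-k}$, and

$$|1+e'_{s_k}(L\varepsilon_k)|\le2^{-k}(2+\|L\|).$$

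So $\|L\varepsilon_k\|$ does not tend to zero. This contradicts Pitt's theorem, by which every operator from $\ell_2$ into $\ell_p$ is compact. ∎

## 3. DUALITY AND SENSITIVITY IN THE EFFICIENT LINE.

Let $Y_+\subset K$, and let $W$ be a Lagrange cone for $(K,Z)$, such as those provided by Theorems 8, 10 and 12. We order $Y$ by $W$, write $\le_W$ for this order, and take as dual of $(1_b)$ the program

$$\left.\begin{array}{c}\text{Max } (y-Lb)\\ L(Z_+)\subset W,\quad y\le_Wf(x)+Lg(x)\ \text{ for all }x\in D\end{array}\right\}\quad(2_b),$$

whose variables are $y\in Y$ and the operator $L:Z\to Y$. Neither its order nor its feasible set depends on $b$.

**Theorem 15.** Suppose that $x_b\in D_b$, $f(D_b)\subset f(x_b)+K$, and $(1_b)$ is regular at $f(x_b)$. Then $(2_b)$ has a maximum, equal to $f(x_b)$. For every solution $(y,L)$ of $(2_b)$ and every $z\in Z$ the following hold:

15.1. If $x^+\in D_{b+z}$ and $x^-\in D_{b-z}$, then

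$$0\le_Wf(x^+)-f(x_b)+Lz\le_Wf(x^+)+f(x^-)-2f(x_b).$$

15.2. Let $x(t)\in D_{b+tz}$ for $|t|$ small, with $x(0)=x_b$. If $f(x(t))$ is weakly differentiable at $0$, its derivative is $-Lz$.

15.3. For the cone constructed in Theorem 8, this weak derivative exists whenever $\|f(x(t))-f(x_b)\|=O(|t|)$ and the scalar function $\varphi f(x(t))$ is differentiable at $0$.

**Proof.** If $(y,L)$ is feasible, $b'\in Z$ and $x\in D_{b'}$, then

$$f(x)-(y-Lb')=\big(f(x)+Lg(x)-y\big)+L\big(b'-g(x)\big)\in W.\tag{15.4}$$

Thus $f(x_b)$ is an upper bound for $(2_b)$. Proposition 2, applied to $g-b$, gives $L$ such that $(f(x_b)+Lb,L)$ is feasible, so the bound is attained.

For a solution we have $y=f(x_b)+Lb$, and 15.1 follows from (15.4) with $b'=b\pm z$. Likewise, the vector

$$d(t)=\frac{f(x(t))-f(x_b)}{t}+Lz$$

lies in $W$ for $t>0$ and in $-W$ for $t<0$. Since $W$ is weakly closed and pointed, 15.2 follows.

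Under the hypotheses of 15.3, $\varphi(d(t))$ has a limit at $0$, which must be zero by these signs. By (6.1), $\delta_n|\lambda_n(d(t))|\le|\varphi(d(t))|$ for all $n$. As $d(t)$ is bounded, and $\varphi$ and the $\lambda_n$ form an orthonormal basis of $Y'$, it tends weakly to zero. ∎

The approximating points used in Theorem 11 of [4] have normal cones whenever the original cone is normal.

**Proposition 16.** Suppose that $Y_+$ is normal, $f(D_0)$ is bounded, and $x_0\in D_0$ minimizes $y'_0f$ on $D_0$ for some nonzero $y_0'\in Y'_+$. Then $f(x_0)$ is a limit of points which are ideal for normal cones. If moreover $Y$ is separable, $Z$ is a Hilbert space and $(1_0)$ is regular, each of these points satisfies (2.1) for some operator $L$ and some closed pointed cone $W\supset Y_+$.

**Proof.** Take $v$ with $y_0'(v)=1$, and put $y_1=f(x_0)-tv$ with $t>0$. Let $K$ be the closed cone generated by $Y_+$ and $f(D_0)-y_1$. On the latter set, which is bounded, $y_0'\ge t$. Hence $y_0'\in K'$, and for each $\lambda\in Y_+'$ we have $\lambda+cy_0'\in K'$ when $c$ is large. So $K'-K'\supset Y_+'-Y_+'=Y'$, and $K$ is normal. Regularity at one point implies regularity at every point, so Theorem 4 and Proposition 2 apply. ∎

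**Remark 17.** At an efficient point $f(x_0)$ which is not ideal, the closed cone $K_0$ generated by $Y_+$ and $f(D_0)-f(x_0)$ contains lines. Let $T$ be the quotient mapping by $K_0\cap(-K_0)$. Then $x_0$ is a strongly proper optimum of $Tf$ for the closed pointed cone $T(K_0)$. Suppose that this cone is nonzero and normal; normality is automatic when the quotient has finite dimension. Then the preceding results apply to $Tf$, under their hypotheses on the spaces and on regularity. The multiplier so obtained gives the sensitivity of $f(x_0)$ modulo $K_0\cap(-K_0)$.
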